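# When is honesty enough? Coordinating users of shared facilities via live forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Users book a congested facility one after another. An assistant displays a forecast of the final loads and revises it after every booking. The day's population is unknown, and the forecast influences the bookings. Call the assistant *honest* if each forecast is the true conditional law of the final loads. We ask: (1) does honesty alone force the assistant to find the day's equilibrium, and (2) how quickly?

If users agree on the cost of congestion, it does, for every prior and any number of slots. With $n$ users, $k$ slots and cost equal to load, the squared forecast errors of *every* honest assistant sum in expectation to at most $(1-1/k)(\ln n+2)$. The leading constant is optimal even for users who ignore the forecast. For personal costs that are polynomials of degree $d$, we give a complete classification. Honesty forces logarithmic total error if $k=2$ or $(k,d)=(3,1)$. In all other cases there is a population on which every honest assistant has total error of order $n$, while a dishonest one achieves $O(\ln n)$.

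## 1 INTRODUCTION

Geiger et al. (2019) study an assistant that publishes one congestion forecast per day. They show that a *self-fulfilling prophecy*, a forecast equal to the outcome distribution it causes, implements a Bayesian Nash equilibrium. Their theorem assumes *assistant-separability*: given the public signal, a user's private signal says nothing about the crowd she will face. This fails when an unobserved event shifts many people's plans at once. A correct morning forecast can then send everybody to the same slot (Example 1).

They leave forecasts that are updated during the day to future work. A live assistant could learn about the crowd from early bookings. However, it sees reactions only to the forecasts it displays. An honest assistant cannot experiment freely, since its forecasts must form a martingale that ends at the true outcome. It might stall at an uninformative forecast, or create fluctuations that confirm themselves. We determine when such failures are possible.

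**Main goals and contributions:** We ask whether honesty is enough for coordination under common congestion costs (Goal 1) and under personal ones (Goal 2).

- For common costs, every honest assistant has logarithmic total error and produces an approximate Nash equilibrium of the *realized, complete-information* game (Theorem 1). Neither separability nor smoothness of demand is needed. The bound is sharp, including its leading constant (Proposition 1).
- Honest assistants exist whenever demand is continuous (Proposition 2).
- For personal costs, we find all pairs (number of slots, degree) for which honesty suffices (Theorem 2).

**Closest related research overview:** The self-fulfilling forecasts of Geiger et al. (2019) and Iwase et al. (2017) are fixed before anyone acts. In *performative prediction*, Perdomo (2025) and Farina and Perdomo (2026) learn calibrated or stable predictors over repeated rounds, and Perdomo shows that a calibrated predictor can be maximally inaccurate. Here, correctness after every booking forces the optimal worst-case accuracy.

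In *large games*, Kalai (2004) proves that equilibria are approximately stable in hindsight when types are independent. Kalai and Shmaya allow an unknown state and bound the number of unpredictable periods of a repeated game. Rogers and Roth (2014) implement complete-information equilibria through a mediator who collects reported types. We obtain hindsight stability for correlated types within a single play, from bookings alone. We know of no earlier result that derives this from the correctness of a forecast. Section 5 credits the techniques used.

## 2 PRELIMINARIES AND SETTING

**Notation:** $|\cdot|$ is the Euclidean norm, $e_j$ the $j$-th unit vector, and $\delta_y$ the point mass at $y$. For a random vector, $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$. Spaces are standard Borel and maps are measurable.

### 2.1 Booking setting and live assistant-based system

**Setting 1 (General booking setting).** There are $k\ge2$ slots and a set $\mathcal B\subseteq\{0,1\}^k$ of possible bookings, contained in a ball of radius $\sigma$. A latent state $X$ has an arbitrary law. Given $X$, the private types $W_1,\dots,W_n$ are i.i.d. User $t$ books $B_t\in\mathcal B$ and receives utility $U(W_t,B_t,Y)$, which is continuous in the outcome
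$$Y=\frac1n\sum_{t=1}^nB_t .$$

Bookings may be routes, or stays that span several slots. In the *single-slot case*, $\mathcal B=\{e_1,\dots,e_k\}$ and $\sigma^2=1-1/k$.

**Definition 1 (Live assistant).** Play runs in the order $A_0,B_1,A_1,\dots,B_n,A_n$. Each forecast $A_t$ is a probability measure on $\operatorname{conv}\mathcal B$. The assistant computes it from the preceding history, possibly using independent randomness. We set $A_n=\delta_Y$. As in Geiger et al., users best-respond to the display:
$$B_t\in\arg\max_{b\in\mathcal B}\int U(W_t,b,y)\,dA_{t-1}(y),$$
with ties broken in a fixed order. Let $\mathcal H_t$ be the history up to and including $A_t$. The assistant is **honest** if
$$A_t=\Pr(Y\in\cdot\mid\mathcal H_t)\quad\text{almost surely, for all }t.$$

Write $F_x(a)$ for the mean booking in state $x$ under forecast $a$, and $F_x(y)$ for $F_x(\delta_y)$. Then
$$\mathbb E[B_t\mid X,\mathcal H_{t-1}]=F_X(A_{t-1}).\tag{1}$$

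### 2.2 Game-theoretic benchmark and objective functions

A *Wardrop equilibrium* of state $x$ is a load $y$ with $F_x(y)=y$. It is the prophecy one would announce to a large crowd if the state were known.

With $\bar A_t$ the mean of $A_t$, the **total error** and the **hindsight regret** are
$$\mathrm{Err}=\sum_{t=1}^n\mathbb E|Y-\bar A_{t-1}|^2,$$
$$\mathrm{Reg}=\frac1n\sum_{t=1}^n\mathbb E\Big[\max_b U\big(W_t,b,Y+\tfrac{b-B_t}{n}\big)-U(W_t,B_t,Y)\Big].$$
The regret is zero exactly when the bookings almost surely form a pure Nash equilibrium for the realized types.

**Example 1 (A correct morning forecast can fail).** Take two slots with cost equal to load, and $X$ uniform on $\{1,2\}$. Each user prefers slot $X$ by a small amount, uniform on $[\varepsilon,2\varepsilon]$. Expected demand for a slot is nonincreasing in its forecast load. Hence any self-fulfilling forecast that is never updated has mean $(\frac12,\frac12)$. Everybody then books slot $X$, and $\mathrm{Reg}\ge1-2\varepsilon-1/n$.

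## 3 THE UTILITY OF HONESTY – COMMON COSTS

**Goal 1.** Determine how well an arbitrary honest assistant coordinates users who differ in their plans but agree on the cost of congestion.

### 3.1 Characterization step

**Setting 2 (Common costs).** In Setting 1, a type is a function $w:\mathcal B\to\mathbb R$, and
$$U(w,b,y)=w(b)-\langle b,c(y)\rangle,\qquad c(y)=(c_1(y_1),\dots,c_k(y_k)).$$
Each $c_j$ is nondecreasing and $\lambda$-Lipschitz, with $\lambda>0$.

All Wardrop equilibria of state $x$ have the same cost vector $p_x$. Appendix A.1 defines $p_x$ in a way that also covers ties.

**Theorem 1 (Honesty Forces Coordination).** In Setting 2, every honest assistant satisfies
$$\sum_{t=1}^n\mathbb E\Big|c(Y)-\int c\,dA_{t-1}\Big|^2\le\lambda^2\sigma^2(\ln n+2).$$
Moreover,
$$\mathbb E|c(Y)-p_X|^2\le\lambda^2\sigma^2\,\frac{\ln n+2}{n},\qquad \mathrm{Reg}\le2\lambda\sigma^2\sqrt{\frac{\ln n+2}{n}}.$$

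In the single-slot case with $c(y)=y$, this gives $\mathrm{Err}\le(1-1/k)(\ln n+2)$.

**Proposition 1 (Sharpness).** In that case, for each $n$ there is a population that ignores all forecasts and on which every assistant has $\mathrm{Err}\ge(1-o(1))(1-1/k)\ln n$.

**Proof idea and interpretation:** Let $v_t$ be the variance of the revision caused by booking $t$. That revision contributes to the error seen by each of the first $t$ users, so the total error is $\sum_t tv_t$. Congestion aversion bounds the same quantity by a multiple of the total covariance between bookings and the revisions they cause. This covariance is at most $\sigma\sum_t\sqrt{v_t}$. Comparing the two expressions produces the harmonic series.

To first order in the worst case, then, a crowd that reacts to an honest forecast is no harder to predict than a passive one. This holds however sharply it reacts, and it requires no damping parameter.

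### 3.2 Existence step

**Proposition 2 (Existence of Honest Assistants).** In Setting 1, suppose that in each state the probability of each booking is weakly continuous in the forecast. Then a deterministic honest assistant exists.

The hypothesis holds in Setting 2 if the differences $w(b)-w(b')$, $b\neq b'$, have atomless laws in each state. It always holds in Setting 3 below.

## 4 THE LIMITS OF HONESTY – PERSONAL COSTS

**Goal 2.** Decide when honesty still suffices if users differ in their sensitivity to congestion and their attitude to risk.

### 4.1 Introducing the setting

The following is a finite-population counterpart of the polynomial large-scale setting of Geiger et al. It adds congestion aversion and a quantitative diversity condition.

**Setting 3 (Personal costs of degree $d\ge1$).** In the single-slot case, let $U(w,e_j,y)=-c_{w,j}(y_j)$. Each $c_{w,j}$ is a polynomial of degree at most $d$ that is nondecreasing on $[0,1]$. Put $m(y)=(y_j^i)_{j\le k,\,1\le i\le d}$ and $m(a)=\int m\,da$. Assume that
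$$|F_x(a)-F_x(a')|\le L\,|m(a)-m(a')|\quad\text{for all }x,a,a'.\tag{2}$$

Condition (2) holds, for example, if the nonconstant coefficients are bounded and the differences of the constant terms have uniformly bounded densities given those coefficients and the state. Each state has exactly one Wardrop equilibrium $y_x$ (Lemma 1).

### 4.2 Classification

**Theorem 2 (When Honesty Is Enough).** Consider Setting 3.

**(a)** Suppose $k=2$, or $(k,d)=(3,1)$. There is $C=C(L,d)$ such that every honest assistant satisfies, for all $0\le t\le n$,
$$\mathbb E|Y-\bar A_t|^2\le\frac C{t+1},\qquad \mathbb E|Y-y_X|^2\le C\,\frac{1+\ln n}{n}.$$
In particular $\mathrm{Err}\le C(1+\ln n)$. If all costs are $\lambda$-Lipschitz, then also $\mathrm{Reg}\le C\lambda/\sqrt n$.

**(b)** For every other pair $(k,d)$ there are a population with three states and convex costs, and a constant $\kappa>0$, with the following property. For all large $n$, every honest assistant has
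$$\mathbb E|Y-y_X|^2\ge\kappa,\qquad\mathrm{Err}\ge\kappa n,\qquad\mathrm{Reg}\ge\kappa.$$
On the same population, some dishonest assistant has $\mathrm{Err}=O(\ln n)$ and $\mathbb E|Y-y_X|^2=O(1/n)$.

**Proof idea and interpretation:** Recent bookings tell the assistant what the outcome would be if it froze its forecast. In case (a), a variance inequality shows that knowing this *frozen outcome* pins down the real one (Lemma 2).

In case (b), three populations with different equilibria react identically to every forecast near the mixture of those equilibria. If the outcome were close to $y_X$, an honest forecast would start near that mixture. It could move away only by learning something about $X$, and near the mixture there is nothing to learn.

## 5 REMARKS AND FURTHER RELATED WORK

**Approximate honesty.** Suppose the displayed expected costs differ from the true conditional expectations by $\varepsilon$ in expected norm, averaged over users. Then the first bound of Theorem 1 holds for the true conditional expectations with an extra term $4\lambda\sigma n\varepsilon$ (Appendix A.1).

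**Why three slots?** The following picture is not used in the proofs. Congestion aversion gives an orthogonality-type inequality between the forecast's distance from equilibrium and the observed excess demand. Honesty needs that inequality with the two vectors exchanged. The relevant norm is Euclidean for common costs and $\ell_1$ on $\{\sum_jz_j=0\}$ for personal costs. For $k=3$ the latter has a regular hexagon as unit ball, so its Birkhoff orthogonality is symmetric. In dimension three or more, only Euclidean norms have this symmetry (James, 1947).

**Model assumptions.** Regret holds the other bookings fixed, so we make no claim about users who book in order to manipulate later forecasts. Proposition 2 uses the prior and does not give an efficient algorithm.

**Further related work.** The proof of Theorem 1 uses the dual of the potential of Beckmann et al. (1956). Koessler et al. (2021) use convex potentials to show that correlation adds no equilibrium outcomes under complete information. Bounding the variation of a martingale by Cauchy–Schwarz is classical (Mertens and Zamir, 1977). Applied here without weights, it gives $\sqrt n$ in place of $\ln n$. Lemma 1 is the usual substitution argument for crowding games (cf. Milchtaich, 2000).

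The obstruction in Theorem 2(b) is a form of confounded learning (McLennan, 1984; Smith and Sørensen, 2000). It resembles the non-separable securities of Ostrovsky (2012), whose values, unlike our outcome, do not respond to prices. Eyster et al. (2014) study learning with congestion caused by predecessors. Wu and Amin (2019) and Macault et al. (2020) study learning unknown road costs across days.

## 6 CONCLUSIONS

A forecast that must stay correct after every booking is far more constrained than one that must be correct in the morning. Under common costs, this constraint replaces separability and yields an approximate complete-information equilibrium, with asymptotically optimal worst-case forecast error. Under personal costs, it suffices for two slots and for three slots with affine costs. Beyond these cases an assistant may have to choose between being honest and coordinating its users.

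## APPENDIX

## A Proofs for Section 3

### A.1 Theorem 1

**Prerequisites.** Dividing utilities by $\lambda$, assume $\lambda=1$. Normalize $\max_bw(b)=0$. Extend each $c_j$ to $\mathbb R$ with slope one outside $[0,1]$, and let $C(y)=\sum_j\int_0^{y_j}c_j$. This convex function has a 1-Lipschitz gradient and grows quadratically. Its conjugate $C^*$ is therefore finite and 1-strongly convex, and $y\in\partial C^*(c(y))$.

Put
$$g(w,p)=\max_b\{w(b)-\langle b,p\rangle\},\qquad \Phi_x(p)=\mathbb E[g(W_1,p)\mid X=x].$$
Define $p_x$ as the unique minimizer of $\Phi_x+C^*$. It is measurable in $x$, and it is bounded because the convex functions $\Phi_x$ are uniformly Lipschitz. If $y$ is a Wardrop equilibrium, with ties split in any way, then $-y\in\partial\Phi_x(c(y))$, so $c(y)=p_x$.

Write $p=p_X$, $q=c(Y)$ and $q_t=\mathbb E[q\mid\mathcal H_t]$. By honesty, $q_t=\int c\,dA_t$. Let $\Delta_t=q_t-q_{t-1}$ and $v_t=\mathbb E|\Delta_t|^2$.

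**Step 1: best responses.** Since $B_t$ is optimal at costs $q_{t-1}$,
$$g(W_t,p)\ge g(W_t,q_{t-1})+\langle B_t,q_{t-1}-p\rangle.\tag{3}$$
Given $X$, the type $W_t$ is independent of $\mathcal H_{t-1}$. Take expectations and use strong convexity of $\Phi_X+C^*$ at its minimizer:
$$\mathbb E\langle B_t,q_{t-1}-p\rangle\le\mathbb E[\Phi_X(p)-\Phi_X(q_{t-1})]\le\mathbb E\big[C^*(q_{t-1})-C^*(p)-\tfrac12|q_{t-1}-p|^2\big].$$
Jensen's inequality for $C^*-\frac12|\cdot|^2$ gives
$$\mathbb EC^*(q_{t-1})\le\mathbb EC^*(q)-\tfrac12\mathbb E|q-q_{t-1}|^2.$$
Since $Y\in\partial C^*(q)$,
$$C^*(q)-C^*(p)\le\langle Y,q-p\rangle-\tfrac12|q-p|^2.$$
Combine these three inequalities, sum over $t$, and use $nY=\sum_tB_t$. The terms linear in $p$ cancel, leaving
$$\sum_t\mathbb E\big[|q-q_{t-1}|^2+|q_{t-1}-p|^2+|q-p|^2\big]\le2\sum_t\mathbb E\langle B_t,q-q_{t-1}\rangle.\tag{4}$$

**Step 2: revisions.** Let $b_0$ be the center of the ball containing $\mathcal B$. Since $B_t$ is $\mathcal H_t$-measurable and $\mathbb E\Delta_t=0$,
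$$\mathbb E\langle B_t,q-q_{t-1}\rangle=\mathbb E\langle B_t-b_0,\Delta_t\rangle\le\sigma\sqrt{v_t}.$$

**Step 3: comparison.** Put
$$D=\sum_t\mathbb E|q-q_{t-1}|^2,\qquad Z=\frac1n\sum_t(q-q_{t-1})=\sum_t\frac tn\Delta_t,\qquad u=q-p.$$
Orthogonality of martingale increments gives $D=\sum_ttv_t$ and $n\mathbb E|Z|^2=\sum_tt^2v_t/n\le D$. Substituting $q_{t-1}-p=u-(q-q_{t-1})$, the left side of (4) becomes
$$2D+2n\mathbb E|u-Z/2|^2-\tfrac n2\mathbb E|Z|^2=D+2n\mathbb E|u-Z/2|^2+\sum_t\omega_tv_t,$$
where $\omega_t=t-t^2/(2n)$. Now $2\sigma\sqrt{v_t}\le\omega_tv_t+\sigma^2/\omega_t$, so
$$D+2n\mathbb E|u-Z/2|^2\le\sigma^2\sum_{t=1}^n\Big(\frac1t+\frac1{2n-t}\Big)\le\sigma^2(\ln n+2).$$
This proves the first bound. The second follows from $n\mathbb E|u|^2\le2n\mathbb E|u-Z/2|^2+D/2$.

**Step 4: regret.** Switching to $b$ cannot lower the load of a slot that $b$ uses. By optimality of $B_t$ at $q_{t-1}$, user $t$ therefore gains at most $\langle B_t-b,q-q_{t-1}\rangle\le2\sigma|q-q_{t-1}|$. Hence $\mathrm{Reg}\le2\sigma\sqrt{D/n}$. ∎

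For an assistant that is not honest, keep $q_t=\mathbb E[q\mid\mathcal H_t]$. Then (3) holds up to an error $2\sigma|\int c\,dA_{t-1}-q_{t-1}|$, and Steps 1–3 are otherwise unchanged. This proves the remark on approximate honesty.

### A.2 Proposition 1

Let $X$ be Dirichlet with all $k$ parameters equal to $\nu/k$. With probability $X_j$, a user prefers slot $j$ to all others by 2, and so books it under any forecast. The error is then minimized by the conditional means of $Y$ given the bookings.

Let $\mu_t=\mathbb E[X\mid B_1,\dots,B_t]$, so that $\mu_t-\mu_{t-1}=(B_t-\mu_{t-1})/(\nu+t)$. The conditional mean of $Y$ is $\frac1n\big(\sum_{s\le t}B_s+(n-t)\mu_t\big)$. Its increments are
$$\Delta_t=\frac{n+\nu}{n(\nu+t)}\,(B_t-\mu_{t-1}).$$
Also $\mathbb E|B_t-\mu_{t-1}|^2\ge\mathbb E|B_t-X|^2=(1-\frac1k)\frac{\nu}{\nu+1}$. Therefore
$$\mathrm{Err}\ge\Big(1-\frac1k\Big)\frac\nu{\nu+1}\sum_{t=1}^n\frac t{(\nu+t)^2}\ge\Big(1-\frac1k\Big)\frac\nu{\nu+1}\Big(\ln\frac n{\nu+1}-1\Big).$$
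Take $\nu=\ln n$. ∎

### A.3 Proposition 2

We use the standard device of trembles. Consider policies $\pi$ that assign to each booking sequence $h$ of length less than $n$ a law $\pi_h$ on the finitely many possible outcomes. They form a compact convex set in finite dimension.

Let each user book uniformly at random with probability $\varepsilon\in[0,1]$, and best-respond otherwise. By dominated convergence, the law $\Pr_{\pi,\varepsilon}$ of the bookings is continuous in $(\pi,\varepsilon)$. For $\varepsilon>0$ every $h$ has positive probability. Brouwer's theorem then gives a fixed point of $\pi\mapsto(\Pr_{\pi,\varepsilon}(Y\in\cdot\mid h))_h$, which satisfies
$$\Pr\nolimits_{\pi,\varepsilon}(h,\,Y=y)=\pi_h(y)\Pr\nolimits_{\pi,\varepsilon}(h)\quad\text{for all }h,y.$$
These equations pass to a subsequential limit as $\varepsilon\to0$. At $\varepsilon=0$ they state honesty. ∎

## B Proofs for Section 4

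The map $y\mapsto m(y)$ is $\ell$-Lipschitz with $\ell^2=\sum_{i\le d}i^2$. For an honest assistant, $M_t=m(A_t)$ is a martingale ending at $m(Y)$. Put $V_t=\mathbb E|m(Y)-M_t|^2$. Then $V_t\le kd$, and
$$\mathbb E|Y-\bar A_t|^2\le V_t\le\ell^2\,\mathbb E|Y-\bar A_t|^2,\qquad\mathbb E|M_t-M_s|^2=V_s-V_t\quad(s\le t).\tag{5}$$
By (1), the vectors $\xi_t=B_t-F_X(A_{t-1})$ are orthogonal in $L^2$, and $\mathbb E|\xi_t|^2\le1$.

### B.1 Two lemmas

**Lemma 1 (Substitution).** For loads $y,y'$ and $S=\{j:y_j>y'_j\}$,
$$\sum_{j\in S}F_x(y)_j\le\sum_{j\in S}F_x(y')_j.\tag{6}$$
Each state has a unique Wardrop equilibrium $y_x$, and $|y-y_x|\le\sqrt k\,|y-F_x(y)|$. Every honest assistant satisfies
$$\mathbb E|Y-y_X|^2\le\frac{2k}{n}\,(1+L^2\ell^2\,\mathrm{Err}).\tag{7}$$

*Proof.* Passing from $y$ to $y'$ makes slots in $S$ weakly cheaper and all others weakly dearer. With a fixed tie-breaking order, a user who books in $S$ at $y$ also does so at $y'$. This proves (6).

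An equilibrium exists by (2) and Brouwer's theorem. Taking $y'=y_x$ in (6) gives
$$\sum_{j\in S}(y-F_x(y))_j\ge\sum_{j\in S}(y-y_x)_j=\tfrac12\|y-y_x\|_1.$$
Since $y-F_x(y)$ has coordinate sum zero, $\|y-F_x(y)\|_1\ge\|y-y_x\|_1$. This gives uniqueness and the distance bound.

Finally,
$$Y-F_X(Y)=\frac1n\sum_t\xi_t+\frac1n\sum_t\big(F_X(A_{t-1})-F_X(Y)\big),$$
so (7) follows from (2) and (5). ∎

**Lemma 2 (Variance Inequality).** Suppose $k=2$ or $(k,d)=(3,1)$. Let a state $X$ and a load $Y$ have any joint law, let $a$ be the law of $Y$, and let $\tau\in[0,1]$. Put
$$R=Y-\tau\big(F_X(Y)-F_X(a)\big).$$
Then $\operatorname{Var}Y\le K_0\operatorname{Var}R$, where $K_0$ depends only on $L$ and $d$.

*Proof for $k=2$.* Identify each vector with its first coordinate, which halves both variances. Each $F_x$ is nonincreasing for first-order stochastic dominance. By (2) it is $\Lambda$-Lipschitz in the Wasserstein-1 distance, with $\Lambda=L\ell$.

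Let $G(y)=\mathbb E(Y-y)_+$. The law $a^y$ of $\max(Y,y)$ dominates $a$ and is at distance $G(y)$ from $\delta_y$. Hence
$$F_x(y)-F_x(a)\le F_x(y)-F_x(a^y)\le\Lambda G(y),$$
and so $R\ge Y-\Lambda G(Y)$.

The continuous function $y\mapsto y-\Lambda G(y)$ has slope at least one on $\mathbb R$. It therefore takes the value $r=\mathbb ER$ at some $y_0$, and $(Y-y_0)_+\le(R-r)_+$. Moreover,
$$0\le y_0-r=\Lambda G(y_0)\le\Lambda\,\mathbb E(R-r)_+.$$
Thus $(Y-r)_+\le(R-r)_++\Lambda\mathbb E(R-r)_+$, which gives
$$\mathbb E(Y-r)_+^2\le(1+\Lambda)^2\,\mathbb E(R-r)_+^2.$$
Exchanging the two slots gives the same bound for negative parts. Adding the two proves the claim with $K_0=(1+\Lambda)^2$.

*Proof for $(k,d)=(3,1)$.* Here $F_x(a)=F_x(\bar y)$ with $\bar y=\mathbb EY$. Put
$$z=Y-\bar y,\quad\rho=R-\bar y,\quad r=\mathbb E\rho,\quad N=\|z\|_\infty,\quad\eta=\|\rho-r\|_\infty,\quad K=1+\sqrt2L.$$
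The vectors $z,\rho,r$ have coordinate sum zero. For such a vector in $\mathbb R^3$, a coordinate of largest modulus has sign weakly opposite to both others. So (6) gives
$$z_i=N\Rightarrow\rho_i\ge N,\qquad z_i=-N\Rightarrow\rho_i\le-N.\tag{8}$$
Together with (2) and $|z|\le\sqrt2N$, this yields $N\le\|\rho\|_\infty\le KN$.

Number the slots so that $|r_1|$ is largest. Suppose $r_1\ge0\ge r_2,r_3$; the other case is identical with the signs of $z,\rho,r$ reversed. Then $\rho_1\ge-\eta$ and $\rho_2,\rho_3\le\eta$. We claim that
$$N\le Kz_1+(K+1)\eta.\tag{9}$$
This is immediate if $z_1=N$. If $N\le\eta$, it follows from $z_1\ge-N$. By (8), the only other possibilities are $z_2=-N$ and $z_3=-N$.

Say $z_2=-N$, so that $z_1,z_3\ge0$ and $z_1+z_3=N$. The point $y'=\bar y+(0,-z_3,z_3)$ is a valid load, since each coordinate lies between those of $\bar y$ and $Y$. By (6), $F_X(y')_3\le F_X(\bar y)_3$. Also $|Y-y'|=\sqrt2z_1$. Therefore
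$$\eta\ge\rho_3\ge z_3-\sqrt2Lz_1=N-Kz_1,$$
which proves (9).

Since $\mathbb Ez_1=0$, (9) gives $\mathbb EN\le(K+1)\mathbb E\eta$. Hence
$$N\le\|r\|_\infty+\eta\le K\,\mathbb EN+\eta\le K(K+1)\mathbb E\eta+\eta.$$
As $\operatorname{Var}Y\le2\mathbb EN^2$ and $\mathbb E\eta^2\le\operatorname{Var}R$, we may take $K_0=2(K^2+K+1)^2$. ∎

### B.2 Theorem 2(a)

**A recursion.** Fix $1\le h\le t\le n$ and let $\tau=1-t/n$. Define
$$R_t=Y-\tau\big(F_X(Y)-F_X(A_t)\big),\qquad\hat R_t=\frac1n\sum_{s\le t}B_s+\frac\tau h\sum_{t-h<s\le t}B_s.$$
The estimate $\hat R_t$ of the frozen outcome is $\mathcal H_t$-measurable. By honesty, Lemma 2 applies to the conditional law of $(X,Y)$ given $\mathcal H_t$, with $a=A_t$. With (5), this gives $V_t\le\ell^2K_0\,\mathbb E|R_t-\hat R_t|^2$.

Now
$$R_t-\hat R_t=\frac1n\sum_{s>t}\big[\xi_s+F_X(A_{s-1})-F_X(Y)\big]-\frac\tau h\sum_{t-h<s\le t}\big[\xi_s+F_X(A_{s-1})-F_X(A_t)\big].$$
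Using orthogonality of the $\xi_s$, (2) and (5),
$$\mathbb E|R_t-\hat R_t|^2\le4\Big[\frac1n+\frac{L^2}n\sum_{s=t}^nV_s+\frac1h+L^2(V_{t-h}-V_t)\Big].$$
So $V_t\le K_1\big(\frac1h+\frac1n\sum_{s\ge t}V_s+V_{t-h}-V_t\big)$ for some $K_1=K_1(L,d)$. With $\theta=K_1/(K_1+1)<1$, it follows that
$$V_t\le\theta V_{t-h}+\frac1h+\frac1n\sum_{s=t}^nV_s.\tag{10}$$

**Solving it.** Let $\gamma=(1-\theta)/4$. Choose $\alpha\in(0,\frac12]$ with $\theta e^{\alpha/\gamma}/(1-\alpha)\le\theta+\gamma$. Put
$$\beta_s=\frac{e^{(1-s/n)/\gamma}}{s+1},\qquad\Gamma=\max_{0\le s\le n}\frac{V_s}{\beta_s},$$
and let $t$ attain the maximum. If $t<t_0:=\max(1/\alpha,1/\gamma)$, then $\Gamma\le kd(t_0+1)$.

Otherwise take $h=\lfloor\alpha t\rfloor\ge\alpha t/2$. Then
$$\theta\beta_{t-h}\le(\theta+\gamma)\beta_t,\qquad\frac1h\le\frac4\alpha\beta_t,\qquad\frac1n\sum_{s\ge t}\beta_s\le\Big(\frac1n+\gamma\Big)\beta_t\le2\gamma\beta_t.$$
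Dividing (10) by $\beta_t$ gives $\Gamma\le(1-\gamma)\Gamma+4/\alpha$.

In both cases $\Gamma$ is bounded in terms of $L$ and $d$, and $V_s\le\Gamma e^{1/\gamma}/(s+1)$ for all $s$. The two error bounds follow from (5) and (7).

If costs are $\lambda$-Lipschitz, user $t$ has regret at most $2\lambda\int|Y-y|\,dA_{t-1}(y)$. By honesty its expectation is at most $2\lambda\sqrt{2V_{t-1}}$. Averaging over $t$ gives the regret bound. ∎

### B.3 Theorem 2(b)

**Step 1: confounded populations.** We construct three equally likely states with distinct equilibria $y_x$. Writing $a^*=\frac13\sum_x\delta_{y_x}$ and $m^*=m(a^*)$, there will be a load $f$ and an $\varepsilon>0$ such that, for each $x$,
$$F_x(a)=f\ \text{ whenever }|m(a)-m^*|\le\varepsilon,\qquad|m(y_x)-m^*|\ge2\varepsilon.\tag{11}$$

State $x$ consists of finitely many classes of users. A *stayer* always books the same slot. A *mover* $j\to l$ finds all slots other than $j,l$ prohibitively costly. She strictly prefers $j$ under $a^*$ and $l$ under $\delta_{y_x}$. Given costs $c_j,c_l$, this can be arranged by adding a constant to $c_j$, provided that
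$$\chi_j>\chi_l,\qquad\text{where }\chi_i=c_i(y_{x,i})-\int c_i(y_i)\,da^*(y).$$
We also add to $c_j$ an independent noise $\zeta$, uniform on an interval so small that both preferences keep a positive margin. Then $F_x$ satisfies (2) and is constant for $m(a)$ near $m^*$.

It remains to choose movers who carry $f$ to $y_x$. Stayers supply the rest of $f$. Extra slots can be made prohibitively costly, so two cases suffice.

*Four slots, affine costs.* In units of $1/40$, let $f=(22,14,2,2)$ and use the following table.

| $x$ | $y_x$ | movers (mass) |
|---|---|---|
| 1 | $(8,14,9,9)$ | $1\to3$ (7), $1\to4$ (7) |
| 2 | $(11,8,12,9)$ | $1\to3$ (10), $1\to4$ (1), $2\to4$ (6) |
| 3 | $(11,8,9,12)$ | $1\to4$ (10), $1\to3$ (1), $2\to3$ (6) |

The mean of $a^*$ is $(10,10,10,10)$. With slopes $s_i>0$ we have $\chi_i=s_i(y_{x,i}-10)$. No coordinate equals 10, and no listed mover goes from a coordinate below 10 to one above 10. So each class has slopes with $\chi_j>\chi_l$; slopes in $\{1,3\}$ suffice.

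*Three slots, quadratic costs.* In units of $1/60$, let $f=(20,20,20)$ and let the $y_x$ be the cyclic shifts of $(6,21,33)$. For that vector use the following two classes, and shift cyclically for the other states.

- Movers $1\to2$ have mass 14 and $c_2(y)=y^2$. Since $21^2<(6^2+21^2+33^2)/3$, we have $\chi_2<0$. An affine $c_1$ with small positive slope gives $\chi_1>\chi_2$.
- Movers $2\to3$ have mass 13 and $c_2(y)=y$, so $\chi_2>0$. An affine $c_3$ with small positive slope gives $\chi_2>\chi_3$.

In both constructions $F_x(a^*)=f$ and $F_x(y_x)=y_x$, and no $y_x$ equals the mean of $a^*$. Hence (11) holds for small $\varepsilon$.

**Step 2: every honest assistant misses the equilibrium.** Let $T$ be the first $t\in\{0,\dots,n\}$ with $|M_t-m^*|>\varepsilon$, or $T=n$ if there is none. By (11), each booking up to and including $B_T$ has conditional law $f$ in every state. The history stopped at $T$ therefore has the same law in every state, so $\mathcal H_T$ is independent of $X$. By optional stopping,
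$$M_T-m^*=\mathbb E\big[m(Y)-m(y_X)\mid\mathcal H_T\big].$$

Put $J=\mathbb E|m(Y)-m(y_X)|^2$. The event $|M_T-m^*|>\varepsilon$ then has probability at most $J/\varepsilon^2$. On its complement, $T=n$ and $|m(Y)-m^*|\le\varepsilon$, so $|m(Y)-m(y_X)|\ge\varepsilon$ by (11). The complement thus also has probability at most $J/\varepsilon^2$. Consequently $J\ge\varepsilon^2/2$, and
$$\mathbb E|Y-y_X|^2\ge\frac{\varepsilon^2}{2\ell^2}\quad\text{for every }n.\tag{12}$$
By (7), $\mathrm{Err}$ grows linearly in $n$.

**Step 3: regret.** A mover's best response to a load $y$ is determined by comparing $\zeta$ with a threshold $\vartheta(y)$ that depends on her class. If her booking is not the best response to $Y$, her regret is at least $|\zeta-\vartheta(Y)|-O(1/n)$.

Apply the Glivenko–Cantelli theorem to $\zeta$ within each class. Uniformly in $y$, the users' average best response to $y$ tends to $F_X(y)$. Likewise, for fixed $s>0$, the fraction of users with $|\zeta-\vartheta(y)|\le s$ is $O(s)+o(1)$. Therefore
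$$\mathbb E|Y-F_X(Y)|\le O(s)+O\Big(\frac{\mathrm{Reg}+1/n}{s}\Big)+o(1),$$
uniformly over assistants. By Lemma 1, (12) and $|Y-y_X|\le\sqrt2$, the left side is bounded away from zero. Taking $s$ small shows that $\mathrm{Reg}$ is bounded away from zero for large $n$.

**Step 4: a dishonest assistant succeeds.** Display each of $\delta_{y_1},\delta_{y_2},\delta_{y_3}$ to a block of $\lceil C'\ln n\rceil$ users. Let $\hat x$ be the index whose block average is closest to its displayed load, and display $\delta_{y_{\hat x}}$ thereafter.

By uniqueness of equilibria, $F_X(y_x)=y_x$ holds only for $x=X$. For large $C'$, Hoeffding's inequality gives $\Pr(\hat x\ne X)\le1/n$. When $\hat x=X$, the remaining bookings are conditionally i.i.d. with mean $y_X$. Hence $\mathbb E|Y-y_X|^2=O(1/n)$ and $\mathrm{Err}=O(\ln n)$. ∎
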